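# The worst-case order-inversal breakdown point of hard ranking in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order-inversal breakdown point (OIBDP) is the fraction of instances that must be replaced to reverse all signs of the coefficient of a linear ranking rule. For hard ranking with the indicator loss, $n$ instances and $p\ge2$ predictors, Werner gave the asymptotic upper bound $p/(p+1)$, which becomes trivial as $p$ grows. We determine the largest possible OIBDP to within two instances for all $2\le p<n$. If $p/n\to b$, it converges to $(3+b-\sqrt{3-2b^2})/3$, which equals $1-1/\sqrt3$ for $p=o(n)$. We also characterize the OIBDP of every individual sample up to $O(\sqrt{p/n})$. For predictors in general position and a coefficient without zero components, the largest OIBDP tends to the univariate value $1-1/\sqrt2$ if and only if $p=o(n)$.

***Keywords—*** Breakdown point; Instance ranking; Maximum rank correlation; Gale's lemma

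## 1 Introduction

The breakdown point (Hampel 1971; Donoho and Huber 1983) measures how much contamination an estimator tolerates. Its classical form asks when the norm of the estimate can be made arbitrarily large, which is uninformative if only the direction of the estimate matters. Zhao et al. (2018) therefore introduced an angular breakdown point for classification. For instance ranking (Clémençon et al. 2008), Werner (2021) introduced the order-inversal breakdown point (OIBDP), where a breakdown means that every non-zero coefficient changes its sign.

For the indicator loss and $p=1$, Werner obtained the asymptotic value $1-1/\sqrt2$. This constant is also known for the Hodges–Lehmann estimator (Hodges 1967) and for Kendall's $\tau$ (Davies and Gather 2005). The main multivariate result (Werner 2021, Thm. 4.2 and Cor. 4.2) places outliers along the coordinate axes. It gives the asymptotic bound $p/(p+1)$ for fixed $p$ and the bound $1$ for $p$ proportional to $n$. Whether better outlier schemes exist is left open there, and we know of no later improvement.

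Related work addresses different questions. The estimator is essentially the maximum rank correlation estimator of Han (1987), whose influence function and efficiency are studied by Alfons et al. (2017). Goibert et al. (2023) study breakdown in consensus ranking, where there are no predictors.

We make three contributions. **i)** We construct an outlier scheme that works for every sample and is optimal in the worst case up to two instances (Thm. 4.2). **ii)** We characterize the OIBDP of each sample up to $O(\sqrt{p/n})$ (Thm. 5.1). **iii)** We find the exact worst case for unbounded losses (Thm. 4.1). The table compares the bounds, the first three rows being limits. Every entry in the last column is sharp.

| Setting | Werner (2021) | This paper |
|---|---|---|
| Indicator loss, fixed $p\ge2$ | $p/(p+1)$ | $1-1/\sqrt3\approx0.423$ |
| Indicator loss, $p/n\to b\in(0,1)$ | $1$ | $(3+b-\sqrt{3-2b^2})/3$ |
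| Indicator loss, general position, $2\le p=o(n)$ | $p/(p+1)$ | $1-1/\sqrt2\approx0.293$ |
| Unbounded loss, $1<p<n-1$ | $(p+1)/n$ | $p/n$ |

Sec. 2 fixes the setting and Sec. 3 constructs the outliers. Sec. 4 treats the worst case and Sec. 5 treats individual samples. Sec. 6 discusses ties and open cases. One longer proof is in the Appendix.

## 2 Preliminaries

### 2.1 Ranking problems

Let $Z_n$ consist of instances $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, where $2\le p\le n-1$. Write $Z_I$ for the subsample with indices in $I$. The hard ranking estimator $\hat\beta(Z_n)$ minimizes
$$\sum_{i<j}L\big((Y_i-Y_j)\langle X_i-X_j,\gamma\rangle\big)$$
over $\gamma$ in the unit sphere $\mathbb S\subset\mathbb R^p$. Unless stated otherwise, $L(u)=I(u<0)$. Ties then cost nothing, as in Werner (2021, Rem. 4.1). For this loss, the restriction to $\mathbb S$ only removes the trivial minimizer $\gamma=0$.

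The *comparison vector* of a pair is $\operatorname{sign}(Y_i-Y_j)(X_i-X_j)$. For a finite list $V$ of vectors, let $M(\gamma;V)$ be the number of entries $v$ with $\langle v,\gamma\rangle<0$. If $V$ lists the comparison vectors of a sample $Z$, we write $M(\gamma;Z)$. This is the number of pairs that $\gamma$ misranks. A sample is *linearly rankable* if some linear score reproduces the ordering of its responses.

We will use the following stability property twice.

**Remark 2.1.** Suppose that $M(\gamma;V)\ge a>0$ for all $\gamma$ in a compact set. The $\lceil a\rceil$-th smallest of the numbers $\langle v,\gamma\rangle$ is continuous and negative on this set. Hence there is $\delta>0$ such that, for each $\gamma$ in the set, at least $a$ of these numbers are at most $-\delta$. In particular, the inequality $M(\cdot\,;V)\ge a$ survives small perturbations of $V$.

### 2.2 Quantitative robustness

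Fix a coefficient $\beta\ne0$ and put
$$S^-=\{\gamma\in\mathbb S:\ \gamma_j\beta_j<0\text{ whenever }\beta_j\ne0\},\qquad K=\mathbb S\setminus S^-.$$
We call the elements of $S^-$ *broken*. The set $K$ is compact.

**Definition 2.1** (Werner 2021, Def. 3.2). Let $\check m(Z_n)$ be the smallest $m$ such that replacing $m$ instances of $Z_n$ can make $\hat\beta$ broken. The **OIBDP** is $\check\epsilon(Z_n)=\check m(Z_n)/n$.

Our upper bounds make *every* minimizer broken, and our lower bounds show that *no* minimizer is broken. The choice among minimizers is therefore irrelevant. The upper bounds and Thm. 5.1 assume no relation between $\beta$ and $Z_n$, so they also cover Werner's sample version, in which $\hat\beta(Z_n)$ replaces $\beta$.

Throughout, $N=\binom n2$, and $W_m=N-\binom{n-m}2$ is the number of pairs that involve at least one of $m$ outliers.

## 3 Outlier schemes for linear scoring functions

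### 3.1 A Gale-type lemma for pairs

The lemma of Gale (1956) places points so that every open halfspace through the origin contains as many of them as possible. We need an analogue for the differences of points, which cannot be chosen independently. We start with the counting step behind the moment-curve proof of Gale's lemma (see Matoušek 2003, Sec. 3.5).

**Lemma 3.1.** Let $f\not\equiv0$ be real analytic on $\mathbb R$, with $z$ zeros in $[1,l]$ counted with multiplicity, where $l\in\mathbb N$. Then at least $(l-1-z)/2$ integers $i\in[1,l]$ satisfy $(-1)^if(i)<0$.

**Proof.** Consider a run of $h$ consecutive integers with $(-1)^if(i)\ge0$. Let $i<i'$ be successive members of the run at which $f$ does not vanish. The number of zeros in $(i,i')$ is at least $i'-i-1$ and has the parity of $i'-i$, so it is at least $i'-i$. Adding the integer zeros at the two ends of the run, we find at least $h-1$ zeros in its convex hull.

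If $B$ integers satisfy $(-1)^if(i)<0$, the others form at most $B+1$ maximal runs. Hence $z\ge(l-B)-(B+1)$. ∎

**Lemma 3.2.** Let $d,k,m\ge1$ and choose $\lambda$ with $e^{\lambda/4}>4m(4m+2)^{d-1}$. Let $U$ be the sample in $\mathbb R^d\times\mathbb R$ consisting of $k$ copies of $(0,0)$ and the instances
$$u_j=\int_0^je^{\lambda t}(1,t,\dots,t^{d-1})\,dt,\qquad y_j=(-1)^j(m+1-j),\qquad j=1,\dots,m.$$
Then every $\gamma\in\mathbb R^d\setminus\{0\}$ satisfies
$$2M(\gamma;U)\ \ge\ \binom{m-1}2-\binom d2+k(m-d).$$

**Proof.** Put $Q(t)=\sum_{l=1}^d\gamma_lt^{l-1}$ and $f(s)=\int_0^se^{\lambda t}Q(t)\,dt$. Instance $j$ has the score $f(j)$.

*Pairs with a copy of the origin.* Such a pair is misranked exactly when $(-1)^jf(j)<0$. Since $f(0)=0$, Rolle's theorem shows that $f$ has at most $d-1$ zeros in $[1,m]$, counted with multiplicity. By Lemma 3.1, at least $k(m-d)/2$ of these pairs are misranked.

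*Pairs $1\le i<j\le m$.* Since $|y_i|>|y_j|$, we have $\operatorname{sign}(y_i-y_j)=(-1)^i$. The number of misranked pairs with larger index $j\ge2$ is therefore
$$B_j=\#\{1\le i<j:\ (-1)^i(f(i)-f(j))<0\}.$$
Call $j$ *exceptional* if $Q$ has a complex zero $\zeta$ with $|\zeta-j|<1/2$. These discs are disjoint, so at most $d-1$ indices are exceptional.

Suppose that $j$ is not exceptional. For real $t$, each zero $\zeta$ of $Q$ satisfies
$$1-2|t-j|\le\frac{|t-\zeta|}{|j-\zeta|}\le1+2|t-j|.$$
Thus $|Q|\ge2^{1-d}|Q(j)|$ on $[j-\frac14,j]$, and $|Q|\le(2m+1)^{d-1}|Q(j)|$ on $[0,j]$. Moreover, $Q$ has constant sign on $(j-\frac12,j]$. For $1\le i<j$, the choice of $\lambda$ gives
$$\Big|\int_{j-1/2}^je^{\lambda t}Q\,dt\Big|\ \ge\ \frac{e^{\lambda(j-1/4)}|Q(j)|}{4\cdot2^{d-1}}\ >\ me^{\lambda(j-1/2)}(2m+1)^{d-1}|Q(j)|\ \ge\ \Big|\int_i^{j-1/2}e^{\lambda t}Q\,dt\Big|.$$
So $f(j)-f(i)$ has the sign of $Q(j)$ for all these $i$. Hence $B_j$ counts all $i<j$ of one parity, and $B_j\ge(j-2)/2$.

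Now suppose that $j$ is exceptional, and let $a_j$ be the number of exceptional indices greater than $j$. Their discs do not meet $[1,j]$, so $Q$ has at most $d-1-a_j$ zeros in $[1,j]$. The function $f-f(j)$ vanishes at $j$. By Rolle's theorem, it has at most $d-1-a_j$ zeros in $[1,j-1]$. Lemma 3.1 yields
$$2B_j\ge j-2-(d-1-a_j).$$

The numbers $a_j$ are distinct elements of $\{0,\dots,d-2\}$, so the corrections $d-1-a_j$ sum to at most $\binom d2$. Therefore $2\sum_{j=2}^mB_j\ge\binom{m-1}2-\binom d2$. ∎

### 3.2 Steering the estimator

We place the configuration of Lemma 3.2 orthogonally to a target direction. Define
$$A(k,m)=\frac12\left[\binom{m-1}2-\binom{p-1}2+k(m-p+1)\right].$$

**Lemma 3.3.** Let $Z$ be any sample of size $k\ge1$, let $\theta\in S^-$ and let $m\ge1$. One can add $m$ outliers to $Z$ such that, among the pairs involving an outlier,

**a)** $\theta$ ranks all of them strictly correctly;

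**b)** every $\gamma\in K$ misranks at least $A(k,m)$ of them.

The arguments of $L$ for the pairs counted in a) and b) can be made arbitrarily large in absolute value, uniformly in $\gamma$.

**Proof.** Identify $\theta^\perp$ with $\mathbb R^{p-1}$ and take $(u_j,y_j)$ from Lemma 3.2 with $d=p-1$. Let $R$ bound all $\|X_i\|$ and $|Y_i|$ in $Z$. For $t>R$, add the outliers
$$X_j^0=t^2u_j+ty_j\theta,\qquad Y_j^0=ty_j.$$
The original responses lie between the negative and the positive outlier responses. Let the original instances correspond to the copies of the origin in $U$. The comparison vector of a pair involving an outlier then has the form
$$w=t^2v+ts\theta+e,\qquad 1\le s\le2m,\quad\|e\|\le R,$$
where $v\in\theta^\perp$ is the corresponding comparison vector of $U$. Thus $\langle w,\theta\rangle\ge t-R>0$, which proves a).

For b), we may assume $A(k,m)>0$. Write $\gamma=a\theta+c\omega$ with $c\ge0$ and a unit vector $\omega\in\theta^\perp$. Since $S^-$ is a neighbourhood of $\theta$ in $\mathbb S$, there is $c_0>0$ such that every $\gamma\in K$ has $c\ge c_0$ or $a\le-1/2$.

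By Lemma 3.2 and Rem. 2.1, at least $A(k,m)$ pairs have $\langle v,\omega\rangle\le-\delta$, where $\delta>0$ does not depend on $\omega$. For these pairs,
$$\langle w,\gamma\rangle\le\begin{cases}-t^2c_0\delta+2mt+R&\text{if }c\ge c_0,\\ -t/2+R&\text{if }a\le-1/2.\end{cases}$$
Both bounds tend to $-\infty$ as $t\to\infty$, which proves b). The last assertion follows because the response differences are at least $t-R$ in absolute value. ∎

### 3.3 Outliers at separated scales

As in the schemes of Werner (2021), a remote outlier with an extreme response acts like many copies of one comparison vector. If the outliers lie at widely separated distances, this also holds for the pairs they form with each other.

**Lemma 3.4.** Let $Z$ be a sample of size $k$, let $\theta\in S^-$, and let $w_1,\dots,w_m\in\mathbb R^p$ satisfy $\langle w_l,\theta\rangle\ge0$. Suppose that
$$M(\gamma;Z)+\sum_{l=1}^m(k+l-1)\,I(\langle w_l,\gamma\rangle<0)>M(\theta;Z)\qquad\text{for all }\gamma\in K.$$
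Then one can add $m$ outliers such that $\theta$ ranks all new pairs strictly correctly and misranks fewer pairs of the enlarged sample than any $\gamma\in K$.

**Proof.** The left side is $M(\gamma;V)$ for the list $V$ consisting of the comparison vectors of $Z$ and $k+l-1$ copies of each $w_l$. Add an instance with predictor $t^2w_1+t\theta$ and a response above all others. For large $t$, its $k$ comparison vectors have positive inner product with $\theta$. After division by $t^2$, they converge to $w_1$.

By Rem. 2.1 with $a=M(\theta;Z)+1$, they can replace the $k$ copies of $w_1$ once $t$ is large. The hypothesis then holds for the enlarged sample and $w_2,\dots,w_m$, and we conclude by induction. ∎

## 4 The worst-case breakdown point of the hard ranking problem

### 4.1 Unbounded loss function

**Theorem 4.1.** Let $L\ge0$ be continuous and decreasing with $L(u)\to\infty$ as $u\to-\infty$. Then $\check m(Z_n)\le p$ for every sample. If $\beta$ has no zero component, equality holds for a sample that is linearly rankable by $\beta$.

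**Proof.** Choose a basis $b_1,\dots,b_p$ of $\mathbb R^p$ in $S^-$, with dual basis $w_1,\dots,w_p$. Let $\theta\in S^-$ be the normalized sum of the $b_j$. A unit vector with $\langle w_j,\gamma\rangle\ge0$ for all $j$ is a non-negative combination of the $b_j$, so it is broken. By compactness, $\min_j\langle w_j,\gamma\rangle\le-\delta<0$ on $K$.

Use the outliers $(t(w_1+\dots+w_j),\,jt)$, $j=1,\dots,p$. As $t\to\infty$, the loss of $\theta$ stays bounded. If $\langle w_j,\gamma\rangle\le-\delta$, compare outlier $j$ with outlier $j-1$, or with an original instance if $j=1$. The loss of this pair tends to infinity uniformly in $\gamma$. This proves the upper bound.

For equality, let $X_i=si\beta$ and $Y_i=\langle X_i,\beta\rangle$. Broken vectors satisfy $\langle\beta,\gamma\rangle\le-\min_j|\beta_j|$. For large $s$, every original pair therefore costs more than $NL(0)$ at every broken vector.

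Suppose that at most $p-1$ instances are replaced, so that an original pair remains. Assign to each outlier the remaining original instance with the nearest response, taking the lower one in case of a tie. Some $\gamma\in\mathbb S$ gives each outlier the score of its assigned instance, since this imposes at most $p-1$ linear equations. Choose its sign so that $\langle\beta,\gamma\rangle\ge0$. The score is then a non-decreasing function of the response, so the total loss is at most $NL(0)$. Hence no minimizer is broken. ∎

### 4.2 Bounded loss function

We return to the indicator loss and state the main result.

**Theorem 4.2.** Let $2\le p\le n-1$ and $\beta\ne0$. With $m$ ranging over $1,\dots,n-1$, define
$$m^*=\min\left\{m\ \middle|\ 2\binom{n-m}2+\binom{n-m+p-2}2\le\binom n2\right\},$$
$$m^+=\min\left\{m\ \middle|\ A(n-m,m)>\binom{n-m}2\right\}.$$

**i)** Every sample satisfies $\check m(Z_n)\le m^+\le m^*+2$.

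**ii)** The linearly rankable sample $X_i=i\beta$, $Y_i=\langle X_i,\beta\rangle$ satisfies $\check m(Z_n)\ge m^*$.

**Proof.** Both minima exist because $m=n-1$ satisfies both conditions.

**i)** Keep any $k=n-m^+$ instances and apply Lemma 3.3. Then $\theta$ misranks at most $\binom k2$ pairs, while every $\gamma\in K$ misranks at least $A(k,m^+)>\binom k2$. So every minimizer is broken.

It remains to show $m^+\le m^*+2$. Put $\kappa=n-m^*$. If $\kappa\le3$, then $m^+\le n-1\le m^*+2$. Let $\kappa\ge4$. The condition defining $m^*$ holds at $m^*$ and fails at $m^*-1$, so
$$\kappa(\kappa-1)+\binom{\kappa+p-2}2\ \le\ N\ <\ \kappa(\kappa+1)+\binom{\kappa+p-1}2.\tag{4.1}$$
If $n\ge2\kappa+p-1$, then $N-\binom{\kappa+p-1}2\ge\kappa(\kappa+p-1)\ge\kappa(\kappa+1)$, which contradicts (4.1). Hence $n-p\le2\kappa-2$.

For $k+m=n$, we have the identity $2A(k,m)=N-\binom{k+p-1}2-(m-1)$. Take $k=\kappa-2$ and $m=m^*+2$. The left inequality in (4.1) gives
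$$\begin{aligned}2A(k,m)-2\binom k2&\ge\kappa(\kappa-1)+(\kappa+p-3)-(n-\kappa+1)-(\kappa-2)(\kappa-3)\\&=6\kappa-10-(n-p)\ \ge\ 4\kappa-8\ >\ 0.\end{aligned}$$

**ii)** Replace $m<m^*$ instances arbitrarily and put $k=n-m\ge2$. Every broken vector has negative inner product with $\beta$, so it misranks all $\binom k2$ remaining original pairs.

Choose $\gamma\in\mathbb S$ orthogonal to $\beta$ and to the predictors of $\min(m,p-2)$ outliers. If $m\le p-2$, all scores vanish and $\gamma$ has loss zero. Otherwise, $k+p-2$ instances have score zero. Neither $\gamma$ nor $-\gamma$ misranks a pair of these, and every other pair is misranked by at most one of the two. So one of them has loss at most
$$\frac12\left[N-\binom{k+p-2}2\right]<\binom k2,$$
where we used $m<m^*$. In both cases, no minimizer is broken. ∎

**Example 4.1.** For $n=8$ and $p=2$, we have $m^*=m^+=4$, whereas Werner (2021, Ex. 4.1) uses six outliers. For $n=1000$ and $p=10$, we have $m^*=m^+=426$, whereas Werner's Thm. 4.2 gives $911$.

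**Corollary 4.1.** Uniformly in $2\le p\le n-1$ and $\beta\ne0$,
$$\max_{Z_n}\check\epsilon(Z_n)=g(p/n)+O(1/n),\qquad g(b)=\frac{3+b-\sqrt{3-2b^2}}3.$$
The maximum may be taken over all samples or over the linearly rankable ones. In particular, it tends to $1-1/\sqrt3$ if $p=o(n)$, and to a limit below $1$ if $p/n\to b<1$.

**Proof.** Put $\varphi(k)=\sqrt{2k^2+(k+p)^2}$. For $k=n-m$, the condition defining $m^*$ reads $\varphi(k)^2\le n^2+O(n)$, that is, $\varphi(k)\le n+O(1)$. We have $\varphi'\ge1$ on $[0,\infty)$, and $\varphi(k)=n$ at $k=n(1-g(p/n))$. Hence $m^*=ng(p/n)+O(1)$. ∎

**Corollary 4.2.** The bound $\check m(Z_n)\le m^+$ holds for every loss $L:\mathbb R\to[0,1]$ with limits $1$ at $-\infty$ and $0$ at $+\infty$.

**Proof.** Let $\eta>0$ and $k=n-m^+$. By the last assertion of Lemma 3.3, we can make the total loss at most $\binom k2+N\eta$ at $\theta$ and at least $(1-\eta)A(k,m^+)$ on $K$. Take $\eta$ small. ∎

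**Remark 4.1.** Lemma 3.3 only uses that $S^-$ is an open neighbourhood of $\theta$. Thus $m^+$ outliers can force the estimator arbitrarily close to any prescribed direction, for instance to $-\beta/\|\beta\|$.

## 5 The breakdown point of a given sample

The extremal sample in Thm. 4.2 is collinear. To treat other samples, we consider a stronger attacker who deletes $m$ instances and then chooses $W_m$ comparison vectors freely. These vectors need not arise from any instances. The next lemma, proved in the Appendix, shows that this freedom is worth only $O(\sqrt{pn})$ outliers.

**Lemma 5.1.** There is an absolute constant $C$ with the following property. Let $|I|=n-m$, let $V$ be a list of at most $W_m$ vectors, and put
$$G(\gamma)=M(\gamma;Z_I)+M(\gamma;V).\tag{5.1}$$
Suppose that $\theta\in S^-$, that $\rho\ge\sqrt{pn}$, and that $G(\gamma)\ge G(\theta)-n\rho$ for all $\gamma\in K$. Then $\check m(Z_n)\le m+C\rho$.

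Let $m^\circ$ be the smallest $m$ for which some function of the form (5.1) has a broken minimizer on $\mathbb S$. Let $r$ be the largest number of instances of $Z_n$ whose predictors lie on one affine hyperplane. *General position* means $r=p$. Finally, put
$$D_m=\min_{|I|=n-m}\ \min_{\theta\in S^-}M(\theta;Z_I),\qquad m^\flat=\min\{m\mid W_m\ge D_m\}.$$

**Theorem 5.1.** With $C$ as in Lemma 5.1:

**i)** Every sample satisfies $m^\circ\le\check m(Z_n)\le m^\circ+C\sqrt{pn}$.

**ii)** Every sample satisfies $\check m(Z_n)\le m^\flat+C(\sqrt{pn}+r)$. If it is linearly rankable, then also $\check m(Z_n)\ge m^\flat$.

**Proof.** **i)** The loss on a sample with $m$ outliers has the form (5.1), which gives the lower bound. The upper bound is Lemma 5.1 with $\rho=\sqrt{pn}$.

**ii)** For $m=m^\flat$, choose $I$ and $\theta$ attaining $D_m$. Let $V$ list the vectors $-v$, where $v$ runs through the $D_m\le W_m$ comparison vectors of $Z_I$ that $\theta$ misranks. Then $G(\theta)=D_m$.

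For any $\gamma\in\mathbb S$, the vectors $v$ and $-v$ together contribute one to $G(\gamma)$, unless the two instances behind $v$ have equal scores. At most $r$ instances share a score, so there are at most $nr/2$ such pairs. Thus $G(\gamma)\ge G(\theta)-nr/2$, and Lemma 5.1 applies with $\rho=\sqrt{pn}+r$.

Now let $Z_n$ be linearly rankable and replace $m<m^\flat$ instances. A vector that ranks $Z_n$ perfectly has loss at most $W_m<D_m$, while every broken vector has loss at least $D_m$. ∎

**Corollary 5.1.** **i)** With $\tau=\min_{\theta\in S^-}M(\theta;Z_n)/N\le1$, every sample satisfies
$$\check\epsilon(Z_n)\le1-\frac1{\sqrt{1+\tau}}+O\Big(\sqrt{\frac pn}+\frac rn\Big).$$

**ii)** Let $\beta$ have no zero component, and let $E_{n,p}$ be the largest OIBDP of a linearly rankable sample in general position. Then
$$1-\sqrt{\frac{1-p^2/n^2}2}-\frac1n\ \le\ E_{n,p}\ \le\ 1-\frac1{\sqrt2}+O\Big(\sqrt{\frac pn}\Big).$$
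In particular, as $n\to\infty$, $E_{n,p}\to1-1/\sqrt2$ if and only if $p/n\to0$.

**Proof.** **i)** Averaging over all subsamples of size $k$ gives $D_{n-k}\le\tau\binom k2$. For $k=\lfloor n/\sqrt{1+\tau}\rfloor$, we have $(1+\tau)\binom k2\le N$. Hence $m^\flat\le n-k$, and Thm. 5.1 ii) applies.

**ii)** The upper bound follows from i). For the lower bound, perturb the points $i\beta$ into general position, so slightly that each $X_{i+1}-X_i$ keeps the sign pattern of $\beta$. Put $Y_i=\langle X_i,\beta\rangle$. If $k$ original instances remain, every broken vector misranks at least $\binom k2$ pairs.

On any contaminated sample, some $\gamma\in\mathbb S$ gives equal scores to $p$ instances. One of $\pm\gamma$ then has loss at most $\frac12[N-\binom p2]$. A breakdown therefore requires $2\binom k2\le N-\binom p2$, which implies $k\le1+\sqrt{(n^2-p^2)/2}$. ∎

## 6 Discussion

### 6.1 Ties and existence

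The lower bound in Thm. 4.2 uses Werner's convention that ties cost nothing. The upper bound holds for any tie cost in $[0,1]$ by Cor. 4.2, but we do not claim that it is sharp for positive tie costs.

The range $p\le n-1$ cannot be enlarged. For $p\ge n$, some $\gamma\in\mathbb S$ gives all instances the same score. Both $\gamma$ and $-\gamma$ then minimize the indicator loss, and at most one of them is broken. No outlier scheme can guarantee a breakdown in this case, in agreement with Werner (2021).

### 6.2 Open cases

We do not know whether the error $\sqrt{pn}$ in Thm. 5.1 has the optimal order. For samples in general position and $p/n\to b\in(0,1)$, Cors. 4.1 and 5.1 give bounds that do not match. Binary and localized ranking are not treated here.

## 7 Conclusion

For the hard ranking problem with the indicator loss, the largest OIBDP lies between $m^*/n$ and $(m^*+2)/n$ in every dimension $2\le p<n$. Its limit depends on the dimension only through $p/n$. Adding predictors therefore cannot raise the asymptotic OIBDP above $1-1/\sqrt3$ while $p=o(n)$. In general position, it cannot raise it above the univariate value $1-1/\sqrt2$.

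## Appendix A: Proof of Lemma 5.1

We approximate a multiple of $G$ by a random subsample together with outliers at separated scales. The outliers of Lemma 3.3 then absorb the approximation error.

We use one standard result. Open halfspaces through the origin of $\mathbb R^p$ have VC dimension $p$. For at most $n$ fixed vectors $w_l$ and independent uniform signs $\sigma_l$, the chaining bound for VC classes (Vershynin 2018, Sec. 8.3) gives
$$\mathbb E\sup_\gamma\Big|\sum_l\sigma_lI(\langle w_l,\gamma\rangle<0)\Big|=O(\sqrt{pn}).$$
By symmetrization and the contraction principle, there is an absolute constant $C_0$ such that any family of at most $n$ independent random pairs $(\xi_l,w_l)\in[0,1]\times\mathbb R^p$ satisfies
$$\mathbb E\sup_\gamma\Big|\sum_l\Big(\xi_lI(\langle w_l,\gamma\rangle<0)-\mathbb E\big[\xi_lI(\langle w_l,\gamma\rangle<0)\big]\Big)\Big|\le C_0\sqrt{pn}.\tag{A.1}$$

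**Step 1: Reductions.** Put $\Lambda=32(16C_0+2)$. Note that $2\le p\le\rho$ and $g(0)<1/2$. By Cor. 4.1, there is an absolute constant $0<c\le1/(6\Lambda)$ such that $\rho\le cn$ implies $\check m(Z_n)\le n/2$. Set $C=1/c$.

If $\rho>cn$, the claim follows from $\check m(Z_n)\le n-1$. If $\rho\le cn$ and $m\ge n/2$, it follows from $\check m(Z_n)\le n/2$. We may thus assume $\rho\le cn$ and $k:=n-m>n/2$.

Deleting an entry $v$ of $V$ with $\langle v,\theta\rangle<0$ lowers $G(\theta)$ by one and every other value of $G$ by at most one, so it preserves the hypothesis. Delete all such entries, and pad $V$ with zero vectors to length $W_m$.

**Step 2: Random approximation.** Put $h=\Lambda\rho\le n/6$ and $q=1-h/k$. Form $J\subset I$ by keeping each index independently with probability $q$. Independently of $J$ and of each other, draw $w_1,\dots,w_m$ as follows: with probability $q^2$, let $w_l$ be a uniformly chosen entry of $V$, and otherwise let $w_l=0$. Define
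$$\Psi(\gamma)=M(\gamma;Z_J)+\sum_{l=1}^m(k+l-1)\,I(\langle w_l,\gamma\rangle<0).$$
Since $\sum_{l=1}^m(k+l-1)=W_m$, we have $\mathbb E\Psi(\gamma)=q^2G(\gamma)$.

Following the idea of Hoeffding (1963), split the pairs $\{i,j\}\subset I$ into $n$ classes according to $i+j$ modulo $n$. The pairs in one class are disjoint, so their indicators of lying in $J$ are independent. Apply (A.1) to each class. Apply it also to the second term of $\Psi$, with $\xi_l=(k+l-1)/n$. This gives
$$\mathbb E\sup_\gamma|\Psi(\gamma)-q^2G(\gamma)|\le2C_0n\rho.$$
By Markov's inequality, the supremum exceeds $8C_0n\rho$ with probability at most $1/4$.

The number $h'=k-|J|$ has mean $h$ and variance at most $h$. By Chebyshev's inequality, $|h'-h|>h/2$ has probability at most $4/h\le1/2$. We can therefore fix an outcome with
$$\sup_\gamma|\Psi(\gamma)-q^2G(\gamma)|\le8C_0n\rho,\qquad h/2\le h'\le3h/2.$$
For this outcome, the hypothesis on $G$ implies
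$$\Psi(\gamma)\ge\Psi(\theta)-(16C_0+1)n\rho\qquad\text{for all }\gamma\in K.\tag{A.2}$$

**Step 3: Absorbing the error.** We have $|J|\ge n/4$ and $h'-p\ge h/4$. Hence
$$A(|J|,h')\ge\frac12\cdot\frac n4\cdot\frac h4=(16C_0+2)n\rho.$$
Add $h'$ outliers to $Z_J$ by Lemma 3.3, and call the resulting sample of size $k$ $Z'$. Since $\langle w_l,\theta\rangle\ge0$ for all $l$, we have $M(\theta;Z')=M(\theta;Z_J)=\Psi(\theta)$. For $\gamma\in K$, (A.2) gives
$$M(\gamma;Z')+\sum_{l=1}^m(k+l-1)\,I(\langle w_l,\gamma\rangle<0)\ \ge\ \Psi(\gamma)+A(|J|,h')\ >\ M(\theta;Z').$$
Lemma 3.4 now supplies $m$ further outliers such that every minimizer is broken. The final sample has size $n$ and contains $m+h'\le m+\frac32\Lambda\rho\le m+C\rho$ outliers. ∎
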